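# Linear surrogate regret bounds for F-measures, on average over β

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $F_\beta$-measure is usually optimized by learning a score with a surrogate loss and then thresholding it. Without assumptions on the distribution, the known regret bounds scale as the square root of the surrogate regret and as $n^{-1/2}$ in the number of points used to set the threshold. We ask whether one score can attain these bounds for many values of $\beta$ at once, and show that it cannot. The $F_\beta$-regrets of a suitably thresholded score, integrated against $d\log(1+\beta^2)$, equal a Kullback–Leibler divergence. From this identity we derive a threshold, computed from $n$ unlabeled points, whose expected integrated regret is at most $(\text{logistic regret}+1/n)/P$, where $P$ is the proportion of positives. No margin or continuity condition is needed, and not knowing $P$ costs a constant factor. The first term has the best possible constant and the second has the best possible order. In contrast, maximizing $F_\beta$ on $n$ labeled validation points can cost order $(nP)^{-2/3}$, even with a perfect score. We also characterize the proper losses that admit such a linear bound, and treat multilabel classification.

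## 1 Introduction

When positive examples are rare, classifiers are often evaluated by the $F_\beta$-measure, in which $\beta$ sets the weight of recall against precision. The usual procedure has two steps: learn a score $f$ by minimizing a surrogate loss, then choose a threshold. Kotłowski and Dembczyński (2015) analyzed this procedure for all linear-fractional metrics. For $F_\beta$ and the logistic loss, they bound the regret at the best threshold by

$$\frac{1+\beta^{-2}}{P}\sqrt{\mathrm{Reg}_{\log}(f)/2},\tag{1}$$

where $P$ is the proportion of positives. Tuning the threshold on $n$ validation points adds a term of order $\sqrt{\log n/n}$.

They stress that the metric affects only the threshold, so one score serves every $\beta$. Yet (1) treats each $\beta$ separately, and a score that is bad for one value need not be bad for another. We therefore ask how large the regret of a single score can be over the whole family of F-measures.

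The answer is an identity. Let $\eta(x)=\Pr(y=1\mid x)$, and let $\theta_\beta$ solve $\mathbb E_x(f-\theta)_+=\beta^2P\theta$. For every distribution and every nonnegative score with positive finite mean,

$$\int_0^\infty \mathrm{Reg}_\beta(\{f>\theta_\beta\})\,d\log(1+\beta^2)=\mathrm{KL}\Big(\frac{\eta}{P}\,\Big\|\,\frac{f}{\mathbb E_x f}\Big).$$

For a probability estimate $f$, the right side is at most $\varepsilon=\mathrm{Reg}_{\log}(f)/P$. The regret is thus linear in the surrogate regret on average. It can be of order $\sqrt\varepsilon$ only on a set of $\beta$ of measure $O(\sqrt\varepsilon)$.

The identity extends to thresholds estimated from data. We replace the expectation defining $\theta_\beta$ by a sum over $n$ unlabeled points and add one artificial point with score 1. This increases the bound by only $1/(nP)$. No method improves on that order, and direct maximization of $F_\beta$ on a validation sample does not reach it.

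The results carry over to macro- and micro-averaging. For micro-averaging, the labels may be arbitrarily dependent. If the scores of each instance have a bounded sum, the cost of estimating the shared threshold grows only logarithmically with the number of labels.

Our linear bounds concern the integral over $\beta$. At a prescribed $\beta$ we obtain a square-root bound, in which the factor $1/P$ of (1) is replaced by $2/\sqrt P$.

### 1.1 Related work

The fixed-point form of the optimal threshold is due to Zhao et al. (2013) and Lipton et al. (2014). Koyejo et al. (2014, 2015) treat general linear-fractional and multilabel metrics.

Chzhen (2020) solves the fixed-point equation on unlabeled data, and our rule is his with one point added. Without a margin condition, his bound has a sampling term of order $P^{-3/2}n^{-1/2}$. Della Vecchia (2026) extends this approach to linear-fractional metrics. Under a margin condition with exponent $a$, he obtains rates of order $\mathrm{Reg}^{(1+a)/(2+a)}+n^{-(1+a)/2}$. When $\eta(x)$ has a bounded density, this is $\mathrm{Reg}^{2/3}+1/n$, and the first exponent is below 1 for every $a$. These results concern a fixed metric. On average over $\beta$ we obtain $\mathrm{Reg}+1/n$ with no such condition. For a fixed discrete loss, square-root behavior of smooth, strongly convex surrogates is unavoidable (Frongillo and Waggoner, 2021).

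The closest relative of our identity is the representation of a proper loss as a mixture of cost-sensitive losses (Schervish, 1989; Reid and Williamson, 2011). Hernández-Orallo et al. (2012) use averages over costs to compare ways of choosing thresholds. The last claim of Theorem 4 adapts Schervish's argument. Flach and Kull (2015) relate the area under a transformed precision-recall curve to an expected transformed $F_1$-score. We have not found the identity above, or its version for estimated thresholds, in this literature.

Our use of an added point is related to the leave-one-out analysis of Laplace's add-one estimator (see Mourtada and Gaïffas, 2022). The lower bounds use the methods of Le Cam and Assouad (see Tsybakov, 2009). The exponent $2/3$ is familiar from monotone estimation and cube-root asymptotics (Birgé, 1987; Kim and Pollard, 1990).

### 1.2 Outline

Section 2 fixes notation. Section 3 derives the main results from one lemma, which is proved in Section 4. Section 5 covers multilabel classification, Section 6 gives lower bounds, and Section 7 concludes.

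## 2 Problem setting

### 2.1 Binary classification

Let $(x,y)\in X\times\{-1,1\}$ be random, let $\mu$ be the law of $x$, and let $P=\Pr(y=1)\in(0,1)$. The law $Q$ of $x$ given $y=1$ has density $p=\eta/P$ with respect to $\mu$. We write $\mathbb E_x$ and $\mathbb E_Q$ for expectations under $\mu$ and $Q$, and $\mathbb E$ for expectation over a sample.

We identify a classifier with the measurable set $S$ on which it predicts 1. Its F-measure and regret are

$$F_\beta(S)=\frac{(1+\beta^2)P\,Q(S)}{\beta^2P+\mu(S)},\qquad \mathrm{Reg}_\beta(S)=\sup_{S'}F_\beta(S')-F_\beta(S).$$

Let $\alpha$ be the positive root of $\mathbb E_x(\eta-\alpha)_+=\beta^2P\alpha$. Substitution gives

$$(1+\beta^2)\alpha-F_\beta(S)=\frac{1+\beta^2}{\beta^2P+\mu(S)}\int_{S\triangle\{\eta>\alpha\}}|\eta-\alpha|\,d\mu.\tag{2}$$

Hence $\{\eta>\alpha\}$ is optimal, and (2) equals $\mathrm{Reg}_\beta(S)$.

We integrate over $\beta$ with the measure $\omega(d\beta)=d\log(1+\beta^2)$. For scale, $\omega([1/2,2])=\log4$. It is convenient to put $t=\beta^2P$ and

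$$G_t(S)=\frac{Q(S)}{t+\mu(S)},\qquad G^*(t)=\sup_S G_t(S).$$

Then $F_\beta=(1+\beta^2)PG_t$ and $F_\beta\,\omega(d\beta)=G_t\,dt$. Also $1/(1+t)\le G^*(t)\le\min\{1/P,1/t\}$.

A *path* is a family $\mathcal S=(S_t)_{t>0}$ of classifiers with $S_t\subseteq S_u$ for $t<u$. The *entry time* of $x$ is $\tau(x)=\inf\{t:x\in S_t\}\in[0,\infty]$. The *integrated regret* of the path is

$$R(\mathcal S)=\int_0^\infty\mathrm{Reg}_\beta(S_{\beta^2P})\,\omega(d\beta)=\int_0^\infty\big(G^*(t)-G_t(S_t)\big)\,dt.$$

### 2.2 Proper losses

A link function does not change the level sets of a score, so we write losses on the probability scale. For $\ell:\{-1,1\}\times[0,1]\to[0,\infty]$, put

$$\mathrm{risk}_\ell(u,z)=u\,\ell(1,z)+(1-u)\,\ell(-1,z),\qquad B(u)=\mathrm{risk}_\ell(u,u).$$

We assume $B$ is finite. The loss is *proper* if $\mathrm{reg}_\ell(u,z)=\mathrm{risk}_\ell(u,z)-B(u)$ is nonnegative. It is *$\lambda$-strongly proper* if $\mathrm{reg}_\ell(u,z)\ge\frac\lambda2(u-z)^2$ (Agarwal, 2014). The surrogate regret of $f:X\to[0,1]$ is $\mathrm{Reg}_\ell(f)=\mathbb E_x\,\mathrm{reg}_\ell(\eta,f)$.

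Let $d(u,z)=u\log(u/z)-u+z\ge0$ and $D(f)=\mathbb E_x\,d(\eta,f)$. For the logistic loss, $\mathrm{reg}_{\log}(u,z)=d(u,z)+d(1-u,1-z)$. Write $\bar f=\mathbb E_xf$, and $\mathrm{KL}(p\|\pi)=\mathbb E_Q\log(p/\pi)$ for a probability density $\pi$. Expanding the logarithm gives

$$P\cdot\mathrm{KL}(p\,\|\,f/\bar f)+d(P,\bar f)=D(f)\le\mathrm{Reg}_{\log}(f).\tag{3}$$

## 3 Main result

The following lemma says that every path acts as an estimate of the density $p$, and that its integrated regret is the log-likelihood regret of that estimate.

**Lemma 1.** *For every path $\mathcal S$ there is a function $\pi:X\to[0,\infty]$, which is a non-increasing function of the entry time and satisfies $\mathbb E_x\pi\le1$, such that the following hold.*

*(a) $R(\mathcal S)=\mathbb E_Q\log(p/\pi)$.*

*(b) For every $\beta>0$, $\ \mathrm{Reg}_\beta(S_{\beta^2P})\le(1+\beta^{-2})\sqrt{2R(\mathcal S)}$.*

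*(c) For every $c>0$, the path $(S_{ct})_{t>0}$ has integrated regret at most $(1+c)R(\mathcal S)+(c-1)\log c$.*

*(d) Let $v\ge0$ be non-increasing and integrable on $(0,\infty)$. Put $V(s)=\int_s^\infty v$, assume $V(0)>0$, and let $s_1=\sup\{s:V(s)>0\}$. Let $f\ge0$ satisfy $f\le s_1$ almost surely, and put $q(s)=\mu(f>s)$. If $S_t=\{f>\theta(t)\}$, where $\theta(t)$ is the positive root of $V(\theta)=t\theta$, then almost surely*

$$\pi=\frac{f}{V(0)}\exp\left(\int_0^{f}\frac{v(s)-q(s)}{V(s)+s\,q(s)}\,ds\right).$$

The proof is given in Section 4. The identity from the introduction follows at once.

**Theorem 2.** *Let $f\ge0$ with $0<\bar f<\infty$, and let $\theta_\beta>0$ solve $\mathbb E_x(f-\theta)_+=\beta^2P\theta$. Then*

$$\int_0^\infty\mathrm{Reg}_\beta(\{f>\theta_\beta\})\,\omega(d\beta)=\mathrm{KL}(p\,\|\,f/\bar f).$$

*If $f\le1$, this is at most $D(f)/P\le\mathrm{Reg}_{\log}(f)/P$.*

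*Proof.* Take $v=q$ in Lemma 1(d). Then $V(s)=\mathbb E_x(f-s)_+$ and $\pi=f/\bar f$. Apply Lemma 1(a) and (3). ∎

There is also an identity for the best threshold, which is the one used in (1). Define

$$R_{\rm tuned}(f)=\int_0^\infty\inf_\theta\mathrm{Reg}_\beta(\{f>\theta\})\,\omega(d\beta).$$

**Theorem 3.** *For every real-valued $f$,*

$$R_{\rm tuned}(f)=\min_\xi\ \mathrm{KL}(p\,\|\,\xi\circ f),$$

*where $\xi:\mathbb R\to[0,\infty]$ ranges over non-decreasing functions with $\mathbb E_x\xi(f)=1$.*

*Proof.* Let $\mathcal T$ be the chain of sets $\{f>\theta\}$ and $\{f\ge\theta\}$, with $\theta\in[-\infty,\infty]$. Each is a monotone limit of sets $\{f>\theta\}$ with real $\theta$, so we may take the infimum over $\mathcal T$. The upper level sets of $\xi\circ f$ belong to $\mathcal T$. Hence Theorem 2 gives "$\le$".

Every sequence in $\mathcal T$ has a monotone subsequence with limit in $\mathcal T$. So $a(t)=\max_{S\in\mathcal T}G_t(S)$ is attained, and it is positive and strictly decreasing. A maximizer $S_t$ also maximizes $Q(S)-a(t)\mu(S)$ over $\mathcal T$. Adding these optimality inequalities for $t<u$ gives

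$$\big(a(t)-a(u)\big)\big(\mu(S_u)-\mu(S_t)\big)\ge0.$$

Replace each $S_t$ by the largest member of $\mathcal T$ with the same measure. The result is a path whose function $\pi$ is non-decreasing in $f$. Its integrated regret is finite by the first paragraph, so $0<\mathbb E_x\pi\le1$. Lemma 1(a) gives

$$R_{\rm tuned}(f)=\mathbb E_Q\log(p/\pi)\ge\mathrm{KL}(p\,\|\,\pi/\mathbb E_x\pi).\qquad∎$$

We next determine which losses can replace the logistic loss.

**Theorem 4.** *Let $\ell$ be proper, let $\lambda>0$, and consider scores $f:X\to(0,1)$. The following are equivalent:*

1. *$B(u)+\lambda u\log u$ is concave on $[0,1]$.*
2. *$D(f)\le\mathrm{Reg}_\ell(f)/\lambda$ for all distributions and scores.*
3. *$R_{\rm tuned}(f)\le\mathrm{Reg}_\ell(f)/(\lambda P)$ for all distributions and scores.*

*If $\ell$ is only $\lambda$-strongly proper, a linear bound still holds on bounded ranges:*

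$$\int_0^{\beta_0}\inf_\theta\mathrm{Reg}_\beta(\{f>\theta\})\,\omega(d\beta)\le\frac{1+\beta_0^2P}{\lambda P^2}\,\mathrm{Reg}_\ell(f).$$

*Proof.* Assume 1 and fix $z\in(0,1)$. The function $u\mapsto\mathrm{reg}_\ell(u,z)-\lambda d(u,z)$ is convex and vanishes at $z$. Near $z$ it is at least $-O((u-z)^2)$, so it is nonnegative everywhere. This gives 2, and 2 implies 3 by Theorem 2.

Assume 3 and take $f\equiv P$. By Theorem 3, $P\,R_{\rm tuned}(f)=\mathbb E_x\eta\log\eta-P\log P$. Also $\mathrm{Reg}_\ell(f)=B(P)-\mathbb E_xB(\eta)$. Thus $B(u)+\lambda u\log u$ satisfies Jensen's inequality for concave functions under every two-point law of $\eta$. This is 1.

For the last claim, let $a(t)\ge1/(1+t)$ be as in the previous proof. If $a(t)\le z<G^*(t)$, then

$$\int_{\{f>zP\}}(p-z)\,d\mu\le zt<\mathbb E_x(p-z)_+.$$

For fixed $z$, such $t$ lie in an interval of length

$$z^{-1}\,\mathbb E_x\big[\,|p-z|\,\mathbf 1\{\text{exactly one of }p,\ f/P\text{ exceeds }z\}\big].$$

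Put $t_0=\beta_0^2P$ and integrate over $z\ge1/(1+t_0)$. This yields

$$\int_0^{t_0}(G^*-a)\,dt\le\frac{1+t_0}{2}\,\mathbb E_x(p-f/P)^2,$$

and strong properness completes the proof. ∎

For smooth $B$, the largest admissible $\lambda$ in statement 1 is $\inf_u\{-uB''(u)\}$:

| loss | squared-error | logistic | exponential |
|---|---|---|---|
| $-B''(u)$ | $8$ | $\frac1{u(1-u)}$ | $\frac12\big(u(1-u)\big)^{-3/2}$ |
| largest $\lambda$ | none | $1$ | $8/(3\sqrt3)$ |

In particular, no choice of thresholds improves the constant 1 in $\mathrm{Reg}_{\log}(f)/P$.

We now turn to thresholds computed from data. Theorem 2 suggests the following procedure.

1. Learn $f:X\to[0,1]$ with small logistic regret.
2. Draw fresh unlabeled points $x_1,\dots,x_n$ independently from $\mu$. Put $f_i=f(x_i)$ and $f_0=1$. Given an estimate $\widehat P>0$ of $P$, threshold $f$ at the positive root $\widehat\theta_\beta$ of

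$$\sum_{i=0}^n(f_i-\theta)_+=n\beta^2\widehat P\,\theta.\tag{4}$$

Equation (4) is piecewise linear, so one sort of the scores solves it for all $\beta$.

**Theorem 5.** *Let $\widehat R=\int_0^\infty\mathrm{Reg}_\beta(\{f>\widehat\theta_\beta\})\,\omega(d\beta)$ and*

$$\varepsilon=\frac{D(f)+1/n}{P}\le\frac{\mathrm{Reg}_{\log}(f)+1/n}{P}.$$

*For every distribution and every $f:X\to[0,1]$:*

*(i) If $\widehat P=P$, then $\mathbb E\widehat R\le\varepsilon$.*

*(ii) If $\widehat P=cP$ is fixed before the sample is drawn, then $\mathbb E\widehat R\le(1+c)\varepsilon+(c-1)\log c$.*

*(iii) If $\widehat P=\frac1n\sum_{i=0}^nf_i$ and $\varepsilon\le1$, then $\mathbb E\widehat R\le C\varepsilon$ for a universal constant $C$.*

*In each case, the expected regret at any fixed $\beta$ is at most $(1+\beta^{-2})\sqrt{2\,\mathbb E\widehat R}$.*

The key step is that the added point outweighs the sampling bias at every level of the score. We state it in a form that also covers (iii) and micro-averaging.

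**Proposition 6.** *Let $f:X\to[0,1]$ and $q(s)=\mu(f>s)$. Let $I_0$ be a fixed, bounded, non-increasing function on $(0,\infty)$ that vanishes on $[1,\infty)$ and has positive integral. Let $I_1,\dots,I_n$ be i.i.d. random non-increasing functions with $0\le I_i\le I_0$ and $\mathbb EI_i(s)=q(s)$. Then the path $\mathcal S$ of Lemma 1(d) with $v=\frac1n\sum_{i=0}^nI_i$ satisfies*

$$\mathbb E\,R(\mathcal S)\le\frac1P\Big(D(f)+\frac1n\int_0^1I_0\Big).$$

*Proof.* We may assume $D(f)<\infty$. Here $s_1=\sup\{s:I_0(s)>0\}$ is not random, and $f\le s_1$ almost surely because $q\le I_0$. Parts (a) and (d) of Lemma 1 give

$$R(\mathcal S)=\mathbb E_Q\log\frac\eta f+\log\frac{V(0)}P-\int_0^{s_1}Q(f>s)\,\frac{v(s)-q(s)}{V(s)+sq(s)}\,ds.\tag{5}$$

We show that the fraction in the integral has nonnegative mean. Fix $s\in(0,s_1)$ and suppress it from the notation. Put $Z_i=\int_s^1I_i$ and $W=\sum_{i=0}^nZ_i+nsq$. The fraction equals

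$$\frac{I_0-\sum_{i=1}^n(q-I_i)}{W}.$$

For $i\ge1$, the variable $q-I_i$ is centered and independent of $W-Z_i\ge Z_0>0$. Therefore

$$\mathbb E\,\frac{q-I_i}{W}=\mathbb E\Big[(q-I_i)\Big(\frac1W-\frac1{W-Z_i}\Big)\Big]=\mathbb E\,\frac{(I_i-q)Z_i}{W(W-Z_i)}\le\mathbb E\Big[\frac{I_0}{W}\cdot\frac{Z_i}{W-Z_i}\Big].$$

Since $Z_0\ge Z_i$, we have $W-Z_i\ge Z_1+\dots+Z_n$. Hence $\sum_{i=1}^nZ_i/(W-Z_i)\le1$, and summing the last display over $i$ proves the claim.

The negative part of the fraction is at most $\min\{1/s,\,n/Z_0(s)\}$, which is bounded on $(0,s_1)$. We may therefore take expectations under the integral in (5) and drop that term. Using $\log z\le z-1$,

$$P\,\mathbb ER(\mathcal S)\le\mathbb E_x\,\eta\log\frac\eta f+\mathbb EV(0)-P=D(f)+\frac1n\int_0^1I_0.\qquad∎$$

*Proof of Theorem 5.* For (i), apply Proposition 6 with $I_i(s)=\mathbf 1\{f_i>s\}$. Part (ii) then follows from Lemma 1(c). The claim for fixed $\beta$ follows from Lemma 1(b) and Jensen's inequality.

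For (iii), note that $\varepsilon\le1$ forces $n\ge2$. Let $\mathcal S$ be the path of Lemma 1(d) with

$$V(s)=\frac1{n-1}\sum_{i=0}^n(f_i-s)_+,$$

and put $c=V(0)/P$. Rule (4) produces the path $(S_{ct})$. By Lemma 1(c),

$$\widehat R\le(1+c)R(\mathcal S)+(c-1)\log c.\tag{6}$$

Condition on one point $x_j$. Proposition 6 applies to the other $n-1$ points, with $I_0+I_j$ in place of $I_0$. It gives $\mathbb E[R(\mathcal S)\mid x_j]\le4\varepsilon$. Since $1+c$ is a sum of nonnegative terms, each depending on at most one sample point,

$$\mathbb E[(1+c)R(\mathcal S)]\le4\varepsilon(1+\mathbb Ec).$$

It remains to control $c$. Put $c_0=\bar f/P$. By (3), $c_0-1-\log c_0\le\varepsilon\le1$. Hence $c_0\in[1/10,4]$ and $(c_0-1)^2=O(\varepsilon)$. Direct calculation gives

$$c_0\le\mathbb Ec\le c_0+4\varepsilon,\qquad\operatorname{Var}c\le4c_0\varepsilon.$$

Let $f_{n+1}$ be an independent copy of $f_1$. By exchangeability, with $0/0=0$,

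$$\bar f\;\mathbb E\,\frac1{1+f_1+\dots+f_n}\le\mathbb E\,\frac{f_{n+1}}{f_1+\dots+f_{n+1}}\le\frac1{n+1}.$$

Thus $\mathbb E(1/c)\le1/c_0$. Finally, $(c-1)\log c\le(c-1)^2+(c+1/c-2)$, so

$$\mathbb E[(c-1)\log c]\le\operatorname{Var}c+(\mathbb Ec-1)^2+4\varepsilon+\frac{(c_0-1)^2}{c_0}=O(\varepsilon).$$

Both terms in (6) therefore have mean $O(\varepsilon)$, with universal constants. ∎

The constant in front of $1/(nP)$ in (i) is exact for this rule. If $f=\eta\equiv P$, every point enters at time $(1-P)/(nP)$, and $\widehat R=\log\big(1+\frac{1-P}{nP}\big)$.

The added point cannot be omitted. Let $f=\eta$ equal 1 on a set of mass $P/2$ and be constant elsewhere. With probability $(1-P/2)^n$ the sample misses that set. Without $f_0$, the rule then predicts 1 everywhere for every $\beta$. Its integrated regret is $\mathrm{KL}(p\|1)\ge\frac12\log\frac1{2P}$, so its expected integrated regret is unbounded as $P\to0$ with $nP$ fixed.

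## 4 Proof of Lemma 1

We first construct $\pi$ and then compute it for threshold paths. Put $w(t)=\mu(S_t)$ and define

$$g(t)=\frac1t\exp\left(-\int_t^\infty\frac{w(u)}{u\,(u+w(u))}\,du\right),\qquad t>0.$$

The integrand is at most $u^{-2}$. Thus $tg(t)$ is non-decreasing, tends to 1 as $t\to\infty$, and has a limit $\rho\in[0,1]$ as $t\to0$. The function $g$ is locally Lipschitz, and

$$(\log g)'(t)=-\frac1{t+w(t)}\quad\text{almost everywhere}.\tag{7}$$

Extend this decreasing function to $[0,\infty]$ by its limits, and set $\pi=g\circ\tau$.

**Proposition 7.** *For every $t>0$, $\ \mathbb E_x(\pi-g(t))_+=tg(t)-\rho$. Consequently $\mathbb E_x\pi=1-\rho$.*

*Proof.* We have $(\pi(x)-g(t))_+=\int_0^t\mathbf 1\{x\in S_u\}\,(-g'(u))\,du$. The expectation of this is $\int_0^t-w(u)g'(u)\,du$. By (7), $-w(u)g'(u)=(ug(u))'$, which gives the first claim. Let $t\to\infty$ for the second. ∎

**Proposition 8.** *The function $\pi$ satisfies part (d) of Lemma 1.*

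*Proof.* The map $t(s)=V(s)/s$ is a locally Lipschitz, strictly decreasing bijection from $(0,s_1)$ onto $(0,\infty)$. Its inverse is $\theta$, so $w(t(s))=q(s)$. By (7) and a change of variables, for almost every $s$,

$$\frac{d}{ds}\log g(t(s))=\frac{(V+sv)/s^2}{V/s+q}=\frac1s+\frac{v-q}{V+sq}.$$

As $s\to0$, we have $g(t(s))/s=t(s)g(t(s))/V(s)\to1/V(0)$. Integrating,

$$g(t(s))=\frac{s}{V(0)}\exp\left(\int_0^s\frac{v(u)-q(u)}{V(u)+uq(u)}\,du\right).$$

This extends to the endpoints by taking limits. Since $\tau(x)=t(f(x))$, the claim follows. ∎

*Proof of Lemma 1.* It remains to prove (a), (b) and (c).

(a) For $T<\infty$, Tonelli's theorem and (7) give

$$\int_0^TG_t(S_t)\,dt=\mathbb E_Q\int_{\min(\tau,T)}^T\frac{dt}{t+w(t)}=\mathbb E_Q\log\max\{\pi,g(T)\}-\log g(T).$$

The left side is finite because $G_t\le1/P$. Since $Tg(T)\to1$, monotone convergence yields

$$\int_0^TG_t(S_t)\,dt-\log T\ \longrightarrow\ \mathbb E_Q\log\pi\in[-\infty,\infty).\tag{8}$$

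By (2), the optimal classifiers form the threshold path with $f=\eta$ and $v=q$. By Proposition 8, its function $\pi$ is $p$. Moreover, $\mathbb E_Q\log p$ is finite because $p$ is bounded. Subtracting (8) from the same limit for the optimal path proves (a).

(b) Add to $X$ a point $*$ that is null for $\mu$ and $Q$. By Proposition 7, $\Pi=\pi\mu+\rho\,\delta_*$ is a probability measure. By (a), its Kullback–Leibler divergence from $Q$ is $\mathrm{KL}(Q\|\Pi)=R(\mathcal S)$. For every $S\subseteq X$,

$$\Pi(S\cup\{*\})-g(t)\mu(S)=\rho+\int_S(\pi-g(t))\,d\mu\le tg(t).$$

Equality holds at $S_t$, because $\pi\ge g(t)$ on $S_t$ and $\pi\le g(t)$ elsewhere. Thus $\Pi(S\cup\{*\})/(t+\mu(S))\le g(t)$, with equality at $S_t$.

Pinsker's inequality gives $|Q(S)-\Pi(S\cup\{*\})|\le\sqrt{R(\mathcal S)/2}$ for all $S$. Hence $G^*(t)-G_t(S_t)\le\sqrt{2R(\mathcal S)}/t$. Multiplying by $(1+\beta^2)P$ proves (b).

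(c) Put $H_t(S)=tG_t(S)=Q(S)/(1+\mu(S)/t)$ and $H^*(t)=tG^*(t)$. The function $H_t(S)$ is convex in $1/t$, and

$$\frac1{ct}=\frac1{1+c}\cdot\frac1t+\frac c{1+c}\cdot\frac1{c^2t}.$$

So $(1+c)H_{ct}(S)\le H_t(S)+cH^*(c^2t)$. Taking $S=S_{ct}$ and rearranging,

$$\begin{aligned}H^*(t)-H_t(S_{ct})\le{}&(1+c)\big[H^*(ct)-H_{ct}(S_{ct})\big]\\&-\big[H^*(ct)-H^*(t)\big]+c\big[H^*(c^2t)-H^*(ct)\big].\end{aligned}$$

Integrate against $dt/t$. The left side gives the integrated regret of $(S_{ct})$, and the first bracket gives $R(\mathcal S)$. The function $H^*$ increases from 0 to 1, so by Frullani's formula each remaining bracket integrates to $\log c$. ∎

## 5 Multilabel classification

Suppose each instance has labels $y_1,\dots,y_m$, with arbitrary dependence among them. In this section $f_j:X\to[0,1]$ denotes the score for label $j$. We write $P_j$ for the prior of that label and $\mathrm{Reg}^j_{\log}$ for the logistic regret of $f_j$.

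### 5.1 Macro-averaging

The macro-averaged $F_\beta$ is the mean of the $m$ separate F-measures, so its regret is the mean of their regrets. Apply (4) to each label, with $\widehat P=P_j$ and one common unlabeled sample. Theorem 5(i) bounds the expected integrated regret by

$$\frac1m\sum_{j=1}^m\frac{\mathrm{Reg}^j_{\log}+1/n}{P_j}.$$

### 5.2 Micro-averaging

The micro-averaged $F_\beta$ is computed after averaging the confusion matrices over labels. Let $L=\sum_jP_j$ be the mean number of relevant labels.

We replace the added point by an added instance. Choose $1\ge e_1\ge\dots\ge e_m>0$ so that, for every $x$, the $j$-th largest of $f_1(x),\dots,f_m(x)$ is at most $e_j$. Threshold all labels at the positive root of

$$\sum_{j=1}^m(e_j-\theta)_++\sum_{i=1}^n\sum_{j=1}^m\big(f_j(x_i)-\theta\big)_+=n\beta^2L\,\theta.$$

**Theorem 9.** *The expected integrated micro-$F_\beta$ regret of this rule is at most*

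$$\frac1L\Big(\sum_{j=1}^m\mathrm{Reg}^j_{\log}+\frac1n\sum_{j=1}^me_j\Big).$$

*If $\sum_jf_j(x)\le r$ for all $x$ and some integer $1\le r\le m$, one may take $e_j=\min\{1,r/j\}$. Then $\sum_je_j\le r\big(1+\log(m/r)\big)$.*

*Proof.* Consider the binary problem with input $(x,j)$ and output $y_j$, where $j$ is uniform and independent of the example. Its prior is $L/m$, and its F-measure is the micro-averaged one. The score $f(x,j)=f_j(x)$ has $D(f)\le\frac1m\sum_j\mathrm{Reg}^j_{\log}$. Apply Proposition 6 with

$$I_0(s)=\tfrac1m\#\{j:e_j>s\},\qquad I_i(s)=\tfrac1m\#\{j:f_j(x_i)>s\}.$$

For the last claim, the $j$-th largest of nonnegative numbers with sum at most $r$ is at most $r/j$. ∎

If $L$ is replaced by a fixed estimate, Lemma 1(c) applies as in Theorem 5(ii).

The case of exactly one relevant label gives a further consequence. A set $S$ of classes is then scored against the true class $z$ by $F_\beta(z,S)=(1+\beta^2)\mathbf 1\{z\in S\}/(\beta^2+|S|)$ (del Coz et al., 2009). Given a probability vector $\pi$, the set with the best expected score is $S^\beta=\{j:\pi_j>\theta\}$, where $\sum_j(\pi_j-\theta)_+=\beta^2\theta$. Apply Theorem 2 with $\mu$ uniform on the classes, $\eta$ the indicator of $z$, and $f=\pi$. It gives

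$$-\log\pi_z=\int_0^\infty\big(1-F_\beta(z,S^\beta)\big)\,\omega(d\beta).$$

Thus the multiclass logarithmic loss is a mixture of $F_\beta$ losses, with weights that do not depend on the number of classes.

## 6 Lower bounds

A *rule* maps $f$, $P$, $\beta$ and $n$ i.i.d. labeled examples to a classifier, possibly using randomization. It is *ordinal* if it depends on $f$ only through the order that $f$ induces on $X$. Maximizing the empirical $F_\beta$ over thresholds placed at the validation scores, with ties broken by rank, is an ordinal rule.

**Theorem 10.** *There is a universal $\kappa>0$ such that the following holds whenever $P\le1/4$ and $nP\ge1$. For every rule there is a distribution with prior $P$ on which, given the perfect score $f=\eta$, the outputs $\widehat S^\beta$ satisfy*

$$\int_{1/2}^2\mathbb E\,\mathrm{Reg}_\beta(\widehat S^\beta)\,\omega(d\beta)\ge\frac\kappa{nP}.$$

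*For ordinal rules, the right side can be replaced by $\kappa\,(nP)^{-2/3}$.*

*Proof.* Write $b=\beta^2$. In both constructions, all but at most $3P$ of the mass lies on one point with $\eta=0$. Removing that point from a classifier cannot lower $F_\beta$, so we assume it is removed. Then (2) gives

$$\mathrm{Reg}_\beta(S)\ge\frac1{3P}\int_{S\triangle\{\eta>\alpha\}}|\eta-\alpha|\,d\mu.\tag{9}$$

*Arbitrary rules.* Let $X=[0,1]$, $\eta(x)=x$ and $\delta=1/(10\sqrt{nP})$. For $\sigma=\pm1$, let $\mu_\sigma$ have density $2P(1+\sigma\delta(3x-2))$ on $(0,1]$, with the remaining mass at 0. Both distributions have prior $P$. Their densities are at least $1.6P$, and their atoms have mass at least $0.47$.

Hence $\chi^2(\mu_+\|\mu_-)\le13P\delta^2$. The conditional laws of the label agree, so by Pinsker's inequality the two labeled samples are within total variation $1/2$.

The optimal threshold $\alpha_\sigma$ solves $\psi_\sigma(\alpha)=b$, where

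$$\psi_\sigma(\alpha)=\frac{\int(\eta-\alpha)_+\,d\mu_\sigma}{P\alpha}=(1-\alpha)^2\Big(\frac1\alpha+\sigma\delta\Big).$$

For $b\in[1/4,4]$, both roots lie in $[0.1,0.7]$. On that interval $|\psi_\sigma'|\le121$ and $\psi_+-\psi_-\ge0.18\,\delta$. It follows that $\alpha_+-\alpha_-\ge\delta/700$.

The two optimal classifiers disagree on $(\alpha_-,\alpha_+)$. By (9), the two regrets of any fixed classifier sum to at least

$$\frac13\int_{\alpha_-}^{\alpha_+}\min\{x-\alpha_-,\ \alpha_+-x\}\,dx=\frac{(\alpha_+-\alpha_-)^2}{12}.$$

By the total variation bound, the two expected regrets of any rule sum to at least half of this. Integrating over $\beta$ proves the first claim.

*Ordinal rules.* Let $k=2\lceil(nP)^{1/3}\rceil$, $\gamma=1/(12k)$, and $a_j=\frac14+\frac{j-1/2}{2k}$ for $j=1,\dots,k$. Take $2k$ points $(j,\pm)$ of mass $P/k$ each, and put the remaining mass on a point with $\eta=0$. For $\sigma\in\{1,2\}^k$, set

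$$\eta(j,\pm)=a_j\pm\sigma_j\gamma.$$

The prior is always $P$. Consecutive $a_j$ are $6\gamma$ apart, so the order induced by $\eta$ does not depend on $\sigma$. An ordinal rule therefore learns about $\sigma$ only from the sample.

For $j\le k/2$ and $z\in J_j=[a_j+\frac43\gamma,\ a_j+\frac53\gamma]$, define

$$b(z)=\frac2{kz}\sum_{l>j}(a_l-z).$$

This equals $\mathbb E_x(\eta-z)_+/(Pz)$ for $\sigma=(1,\dots,1)$, a function that decreases strictly from 2 to $1/4$ on $[1/4,1/2]$. So the intervals $b(J_j)$ are disjoint subsets of $[1/4,2]$. Also $|b'|\ge2$ on each $J_j$. The corresponding values of $\beta$ thus have $\omega$-measure at least $\frac k2\cdot\frac{2\gamma}3\cdot\frac13=\frac1{108}$.

Fix $b=b(z)$ with $z\in J_j$. The following holds whatever the other coordinates of $\sigma$ are.

- If $\sigma_j=1$, the optimal threshold is $\alpha=z$, and $\eta(j,+)\le\alpha-\gamma/3$.
- If $\sigma_j=2$, put $u=\eta(j,+)$, and let $M\ge P$ be the mass of the pairs above $j$. The optimal threshold solves $\frac Pk(u-\alpha)=(bP+M)(\alpha-z)$. Hence $u-\alpha\ge(u-z)/2\ge\gamma/6$.

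So the optimal prediction at $(j,+)$ is determined by $\sigma_j$. By (9), a wrong prediction costs at least $\gamma/(18k)=1/(216k^2)$.

All nonzero values of $\eta$ lie in $[1/4,3/4]$. Changing $\sigma_j$ therefore changes the law of the sample by a Kullback–Leibler divergence of at most $n\cdot\frac{2P}k\cdot\frac{16}3\gamma^2\le\frac12$. By Pinsker's inequality, for uniformly random $\sigma$ the prediction is wrong with probability at least $1/4$.

Integrating over $\beta$, the regret averaged over $\sigma$ is at least a constant times $k^{-2}$. Since $k\le4(nP)^{1/3}$, some $\sigma$ satisfies the second claim. ∎

## 7 Summary

Every nested family of classifiers acts as an estimate of the distribution of the positive class, and its integrated $F_\beta$-regret is the log-likelihood regret of that estimate. On average over $\beta$, logistic regret therefore transfers linearly to the F-measure, for every distribution. A fixed-point threshold with one added point increases the bound by $1/(nP)$ and uses only unlabeled data. This order is optimal, and tuning methods that use only the ranking of the scores cannot attain it. The same argument covers macro- and micro-averaging.
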